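# A Sharp Envelope Condition for the Convergence of Bounded Filter Iterates on Degenerate Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study a modification of the augmented Lagrangian filter method of Chiang, Huang, and Zavala for smooth equality-constrained optimization. All steps can be computed from positive definite systems, and no rank condition is placed on the Jacobian. We consider runs with bounded iterates and Hessian approximations in which feasibility restoration does not stall. If the constraints are subanalytic or satisfy an error bound, every limit point satisfies a sequential optimality condition, and it is a KKT point wherever the error bound holds. If both objective and constraints are subanalytic and the filter envelope is linear in a multiplier-weighted constraint violation, the whole sequence converges, even when no multiplier exists. A single constant then bounds the path length of all runs that share the same bounds. The envelope exponent is sharp: for every exponent above one, we construct a polynomial problem with a full-rank Jacobian and a bounded run that does not converge.**

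***Index Terms*—Augmented Lagrangian, degeneracy, filter, Łojasiewicz inequality, nonconvex optimization.**

## I. Motivation

Solvers for real-time optimization run without supervision, often on hardware that favors Cholesky factorizations. Their models may contain redundant equations and may have continua of solutions. It is therefore useful to know that the iterates settle at one point, and that this does not depend on the rank of the constraint Jacobian.

Chiang, Huang, and Zavala [1] designed a method for such platforms. Building on the filter techniques of [2]–[4], they judge regularized Newton steps $d_k$ by an augmented Lagrangian (AL) and a constraint violation $h_k$. Their main result [1, Theorem III.3] is

$$\lim_{k\to\infty}h_k=0,\qquad \liminf_{k\to\infty}\|d_k\|=0.$$

The analysis uses bounded dual steps and a full-rank Jacobian at feasible iterates and at the solution. It gives stationarity along a subsequence only, and it leaves rank-deficient limits open.

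More is known about limit points of other methods. Gonzaga, Karas, and Vanti [5] gave a filter method whose limit points are all stationary under a Mangasarian–Fromovitz condition. The stabilized filter method of [6] reaches Karush–Kuhn–Tucker (KKT) points under the cone-continuity property. For safeguarded AL methods, an error bound suffices [7].

Convergence of the whole sequence is usually derived from a Łojasiewicz inequality and a decreasing function [8]. Bolte and Pauwels [9] did this for sequential quadratic programming, and recent work treats linearized AL methods [10] and quadratic penalty methods [11]. These results assume constraint qualifications. Projection methods avoid them but require exact projections onto the feasible set [12]. Nonmonotone extensions [13], [14] still impose approximate descent on one function, which a filter does not do. Length bounds that are uniform in the starting point are known for unconstrained gradient flows [15] and gradient descent [16]. We know of no published theorem of either kind for a filter method, even with a full-rank Jacobian.

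In this work, we prove both kinds of result for a variant of the method in [1], without a constraint qualification. We assume subanalytic data, bounded iterates and Hessian approximations, and restoration phases that end. The variant keeps the linear system of [1] and makes four main changes:

1) A new test prevents the dual regularization from being too weak.
2) The switching condition and the filter envelope weight the violation by the dual step.
3) The stored multipliers are safeguarded.
4) The restoration phase is specified explicitly.

In place of a merit function, the proof counts the filter entries that fit near a stationary value. This also identifies the envelope exponents for which convergence is guaranteed. Subanalyticity alone is not enough: we show that the classical method of [4] can fail to converge on a regular polynomial problem.

Section II describes the algorithm and Section III analyzes it. Section IV contains the counterexamples, and Section V lists open questions.

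## II. Algorithmic Development

### A. Basic Notation and Preliminary Results

Consider

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0 \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives. Let $g:=\nabla f$, let $A$ be the Jacobian of $c$, and let $\Omega$ be the feasible set. Norms are Euclidean. We put $\theta:=\|c\|$, $h:=\theta^2/2$, and

$$L(x,y):=f(x)+y^Tc(x),\qquad AL(x,y):=L(x,y)+\delta^c h(x)$$

with $\delta^c\ge0$ fixed. A subscript $k$ denotes evaluation at $(x_k,y_k)$, and gradients are taken with respect to $x$.

Since a minimizer need not have a multiplier, we use the residual

$$E(x,\lambda):=\|\nabla L(x,\lambda)\|+\sqrt{(1+\|\lambda\|)\,\theta(x)}. \tag{2}$$

We call $x^*$ *sequentially stationary* if $E(x^j,\lambda^j)\to0$ for some $x^j\to x^*$ and some, possibly unbounded, $\lambda^j$. Such a point is feasible and satisfies the complementary approximate KKT condition of [17].

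Every local minimizer $x^*$ has this property, by the usual penalty argument. Indeed, minimizers $x^j$ of $f+jh+\|\cdot-x^*\|^2$ over a small ball tend to $x^*$ and satisfy $jh(x^j)\le f(x^*)-f(x^j)\to0$. One can thus take $\lambda^j=jc(x^j)$.

The *error bound* (EB) holds at $x^*\in\Omega$ if, for some $\kappa_e>0$,

$$\operatorname{dist}(x,\Omega)\le\kappa_e\theta(x)\quad\text{for all $x$ near }x^*. \tag{3}$$

This is weaker than full row rank of $A(x^*)$ and permits redundant constraints. The next lemma is in the spirit of [7].

*Lemma II.1:* A sequentially stationary point $x^*$ at which EB holds is a KKT point.

*Proof:* Let $z\in\Omega$ be near $x^*$ and let $u\perp\ker A(z)$ be a unit vector. Let $z+tw_t$ be a feasible point nearest to $z+tu$. The $w_t$ are bounded, and any limit $w$ as $t\downarrow0$ lies in $\ker A(z)$. By (3),
$$1\le\|u-w\|\le\kappa_e\|A(z)u\|.$$
Hence the nonzero singular values of $A(z)$ are at least $1/\kappa_e$.

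Now let $z^j\in\Omega$ be nearest to $x^j$. Then
$$\|\nabla L(z^j,\lambda^j)\|\le E(x^j,\lambda^j)+O\big((1+\|\lambda^j\|)\theta(x^j)\big)\to0.$$
Projecting $\lambda^j$ onto the range of $A(z^j)$ preserves this gradient and gives a bounded sequence. Any of its limit points is a multiplier at $x^*$. ■

We call a map *tame* if its restriction to every closed ball is globally subanalytic. Real analytic maps and semialgebraic maps are tame. Writing *definable* for globally subanalytic, we use the following facts [18], [19].

- **T1.** Sets and functions specified from definable ones by first-order formulas are definable. This covers derivatives, infima, and suprema.
- **T2.** A definable family of nonempty sets has a definable selection.
- **T3.** A definable curve $u:(0,t_0)\to\mathbb R^q$ either vanishes near $0$, or is differentiable near $0$ with
$$u(t)=u_0t^\rho+o(t^\rho),\qquad tu'(t)=\rho u_0t^\rho+o(t^\rho)$$
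for some $u_0\ne0$ and rational $\rho$.

By T3, $\|tu'(t)\|=O(\|u(t)\|)$. If $u$ is bounded, applying T3 to $u-u(0^+)$ gives $\|tu'(t)\|=O(t^\rho)$ for some $\rho>0$.

As in [1], steps solve

$$\begin{bmatrix}H_k&A_k^T\\A_k&-\frac1{\delta_k^c}I\end{bmatrix}\begin{pmatrix}d_k\\p_k\end{pmatrix}=-\begin{pmatrix}\nabla L_k\\c_k\end{pmatrix} \tag{4}$$

where $H_k=W_k+\delta_k^wI$ is a regularized symmetric Hessian approximation and $\delta_k^c\in(0,\infty]$. We write
$$\chi_k:=\|d_k\|,\qquad r_k:=\|c_k+A_kd_k\|=\|p_k\|/\delta_k^c.$$
Let $\hat\theta_k:=\theta_k$ if $\theta_k>0$. Otherwise let $\hat\theta_k:=\Phi_k$, the positive filter level defined in Section II-B.

We require the matrix in (4) to be nonsingular (NST), and we require

$$d_k^TH_kd_k\ge\kappa\chi_k^2 \tag{CT}$$

$$r_k\le\beta\hat\theta_k \tag{DPT}$$

$$r_k\ge\tfrac12\beta\theta_k\quad\text{or}\quad\|p_k\|\le P. \tag{MPT}$$

NST, the curvature test CT, and the dual perturbation test DPT come from [1], except that we relax DPT at feasible iterates. The *minimum perturbation test* MPT is new. If dual steps are bounded, as in [1], it holds automatically for large $P$.

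Steps can be computed by the following *doubling procedure*, which resembles a steering rule [20]. Choose $H_k\succeq\kappa I$. For $\delta_k^c=\delta_0,2\delta_0,4\delta_0,\dots$, solve

$$(H_k+\delta_k^cA_k^TA_k)d_k=-\nabla L_k-\delta_k^cA_k^Tc_k \tag{5}$$

and put $p_k=\delta_k^c(c_k+A_kd_k)$. Return the first step that satisfies DPT. Give up if DPT fails while $\delta_k^c\theta_k^3\ge\Gamma$.

Following [21], we keep $y_k$ in the ball $Y:=\{y:\|y\|\le R\}$. With $\Pi_Y$ the projection onto $Y$, the dual direction is
$$q_k:=\Pi_Y(y_k+p_k)-y_k,\qquad \|q_k\|\le\min\{\|p_k\|,2R\}.$$
The estimates $y_k+p_k$ may be unbounded, and $Y$ need not contain a multiplier. The predicted decrease and the *weighted violation* are

$$\Delta_k:=-\nabla AL_k^Td_k-c_k^Tq_k,\qquad \pi_k:=(1+\|p_k\|)\theta_k. \tag{6}$$

The second row of (4) gives $p_k^T(c_k+A_kd_k)=\|p_k\|r_k$, and DPT gives $c_k^TA_kd_k\le0$. With the first row and CT, we obtain

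$$\kappa\chi_k^2+\|p_k\|r_k-\|p_k\|\theta_k\le-\nabla L_k^Td_k\le\Delta_k+\|q_k\|\theta_k \tag{7}$$

and therefore

$$\kappa\chi_k^2+\|p_k\|r_k\le\Delta_k+2\pi_k. \tag{8}$$

### B. Filter Line-Search Algorithm

The filter $\mathcal F_k$ is a set of forbidden pairs $(\theta,AL)$. We let $\Phi_k$ be the smallest first coordinate of its elements. Let $\theta_k(\alpha)$ and $AL_k(\alpha)$ denote values at the trial point $(x_k+\alpha d_k,y_k+\alpha q_k)$. We use four conditions.

1) *Filter Condition FC:* $(\theta_k(\alpha),AL_k(\alpha))\notin\mathcal F_k$.
2) *Switching Condition SC:* $\Delta_k\ge\kappa_s\pi_k$.
3) *Armijo Condition AC:* $AL_k(\alpha)\le AL_k-\eta\alpha\Delta_k$.
4) *Sufficient Decrease Condition SDC:* $\theta_k(\alpha)<(1-\gamma)\theta_k$ or $AL_k(\alpha)<AL_k-\gamma\pi_k^\tau$.

We call $\tau\ge1$ the *envelope exponent*. The proposed method has $\tau=1$. The envelope in [1] is quadratic in $\theta_k$.

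**Filter Line-Search Algorithm**

1) **Given** constants $\delta^c,R\ge0$; $\kappa,\delta_0,\Gamma,\theta^{\max}>0$; $\beta,\gamma,\eta\in(0,1)$; $\kappa_s\in(0,\beta/2)$; $\alpha^{\min}\in(0,1]$; $P\ge\delta_0\theta^{\max}$; and $\tau\ge1$.
2) **Initialize.** Choose $y_0\in Y$ and $x_0$ with $\theta_0<\theta^{\max}$. Set $\mathcal F_0:=\{(\theta,AL):\theta\ge\theta^{\max}\}$ and $k:=0$.
3) **Compute Step.** Find a step satisfying NST, CT, DPT, and MPT, by doubling or otherwise. If doubling gives up, set $d_k:=0$, $p_k:=0$, $\pi_k:=\theta_k$, and go to Step 6.
4) **Check Convergence.** If $\theta_k=0$ and $d_k=0$, stop at the KKT pair $(x_k,y_k+p_k)$.
5) **Backtrack** over $\alpha=1,\frac12,\frac14,\dots$
   - If SC holds, accept the first trial point satisfying FC and AC. Call its step size $\alpha_k$, keep the filter, and go to Step 8.
   - Otherwise, accept the first trial point with $\alpha\ge\alpha^{\min}$ satisfying FC and SDC, set $\mu_k:=\pi_k$, and go to Step 7. If there is none, go to Step 6.
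6) **Restore Feasibility.** Starting from $z_0=x_k$, take Armijo steps for $h$ (constant $\eta$, halving from one) along
$$e_j=-\big(\delta_0^{-1}I+A(z_j)^TA(z_j)\big)^{-1}\nabla h(z_j).$$
End when $\theta(z_j)<(1-\gamma)\theta_k$ and $(\theta(z_j),AL(z_j,y_k))\notin\mathcal F_k$. Set $(x_{k+1},y_{k+1}):=(z_j,y_k)$ and $\mu_k:=\pi_k+\|x_{k+1}-x_k\|$.
7) **Augment Filter.** Add $k$ to the index set $\mathcal A$ and put
$$\mathcal F_{k+1}:=\mathcal F_k\cup\{(\theta,AL):\theta\ge(1-\gamma)\theta_k,\ AL\ge AL_k-\gamma\mu_k^\tau\}.$$
8) **Next Iteration.** Increase $k$ and return to Step 3.

*Remark:* By (8), SC holds at feasible iterates. Hence $\theta_k>0$ for $k\in\mathcal A$, and induction gives

$$\Phi_k>0,\qquad(\theta_k,AL_k)\notin\mathcal F_k,\qquad y_k\in Y. \tag{9}$$

## III. Proof of Global Convergence

Fix a compact set $K\subset\mathbb R^n$ and $M>0$. A run is *admissible* if its iterates and restoration points lie in $K$ and $\|H_k\|\le M$. The first requirement is automatic if $K$ contains $\{x:\theta(x)\le\theta^{\max}\}$. Throughout this section, runs are admissible and the following holds.

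*Assumption 1:* Either $c$ is tame, or EB holds at every point of $\Omega\cap K$.

We write $u\lesssim v$ for $u\le Cv$. The positive constant $C$ may change between occurrences. It depends on $f,c,K,M$, and the constants in Step 1, *but not on the run*.

We first estimate single steps. We then treat limit points, and finally bound the length of the path.

### A. Step Computation

The linearized constraints may be inconsistent. However, near $\Omega$ they can be solved to a fixed relative accuracy by a short step. The following is a vector form of the Bochnak–Łojasiewicz inequality [22]. Put $\zeta:=(\beta/2-\kappa_s)/2$.

*Lemma III.1:* There exist $\bar\theta>0$ and $b\in(0,1]$ such that each $x\in K$ with $\theta(x)\le\bar\theta$ admits a vector $\xi$ with

$$\|c(x)+A(x)\xi\|\le\zeta\theta(x),\qquad\|\xi\|\lesssim\theta(x)^b. \tag{10}$$

If EB holds on $\Omega\cap K$, one can take $b=1$.

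*Proof:* At feasible points take $\xi=0$. Under EB, compactness makes (3) uniform over points of $K$ with small violation. The step $\xi$ to a nearest feasible point then satisfies $\|\xi\|\lesssim\theta$ and $\|c+A\xi\|\lesssim\theta^2$, which proves (10).

Now let $c$ be tame and let $B\supset K$ be a closed ball. We may assume $\theta(B)=[0,t_0]$ with $t_0>0$, since the claim is otherwise trivial. The functions
$$\psi(x):=\min\{1,\inf\{\|\xi\|:\|c(x)+A(x)\xi\|\le\zeta\theta(x)\}\},$$
$$\Psi(t):=\sup\{\psi(x):x\in B,\ \theta(x)=t\}$$
are definable, with $\inf\emptyset=\infty$. By T2, there is a definable curve $x(t)\in B$ with $\theta(x(t))=t$ and $\psi(x(t))\ge\Psi(t)/2$.

The curve $c(x(t))$ has norm $t$, so its exponent in T3 is one. Thus
$$c(x(t))-A(x(t))\,tx'(t)=o(t).$$
For small $t$, the vector $-tx'(t)$ is therefore a candidate in the definition of $\psi(x(t))$. Since $x(t)$ is bounded, $\Psi(t)\le2\|tx'(t)\|=O(t^\rho)$ for some $\rho>0$. Once $\Psi(t)<1$, the infima defining $\psi$ on $\{\theta=t\}\cap B$ are finite and attained. Take $b=\min\{\rho,1\}$. ■

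*Lemma III.2:* The doubling procedure is finite, and any step it returns passes all four tests. After reducing $\bar\theta$, it never gives up when $\theta_k\le\bar\theta$.

*Proof:* We omit $k$ and write $\delta$ for $\delta_k^c$. NST and CT follow from $H\succeq\kappa I$. The solution of (5) minimizes
$$\nabla L^Td+\tfrac12d^THd+\tfrac\delta2\|c+Ad\|^2.$$
Hence, for every $\xi$,

$$\delta\big(r^2-\|c+A\xi\|^2\big)\le\|\nabla L\|^2/\kappa+2\|\nabla L\|\|\xi\|+M\|\xi\|^2. \tag{11}$$

If $\theta=0$, taking $\xi=0$ shows that $r\to0$ as $\delta\to\infty$, so DPT eventually holds. If $\theta>0$, the rule for giving up ensures finiteness.

If $0<\theta\le\bar\theta$ and DPT fails, (10) and (11) give $\delta(\beta^2-\zeta^2)\theta^2\lesssim1$. Thus $\delta\theta^3<\Gamma$ when $\bar\theta$ is small enough.

It remains to check MPT. A step returned at $\delta_0$ has $\|p\|=\delta_0r\le P$. For later trials, use
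$$c+Ad=(I+\delta AH^{-1}A^T)^{-1}(c-AH^{-1}\nabla L).$$
Diagonalizing $AH^{-1}A^T\succeq0$ shows that doubling $\delta$ reduces $r$ by at most a factor of two. The preceding trial failed DPT, so $r\ge\beta\theta/2$. ■

The next result replaces the boundedness of dual steps.

*Lemma III.3:* Consider a step that passes the four tests.

1) If SC holds, then $\chi_k^2+\pi_k\lesssim\Delta_k\lesssim1$.
2) If SC fails and $\theta_k\le\bar\theta$, then $\chi_k^2\lesssim\pi_k\lesssim\theta_k^b$.

In both cases, for $\alpha\in(0,1]$,

$$\theta_k(\alpha)\le(1-\alpha)\theta_k+\alpha r_k+C\alpha^2\chi_k^2, \tag{12}$$

$$AL_k(\alpha)\le AL_k-\alpha\Delta_k+C\alpha^2\max\{\Delta_k,\pi_k\}. \tag{13}$$

*Proof:* We omit $k$. In the first case, (8) and SC give $\chi^2+\pi\lesssim\Delta$. Since (6) gives $\Delta\lesssim\chi+1$, both $\chi$ and $\Delta$ are bounded.

In the second case, (8) gives $\chi^2\lesssim\pi$. If $\|p\|\le P$, then $\pi\lesssim\theta\lesssim\theta^b$. Otherwise, MPT gives $r\ge\beta\theta/2$. With $\xi$ from (10), the system (4) and CT yield

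$$\begin{aligned}(\beta/2-\zeta)\|p\|\theta&\le p^T(c+Ad)-p^T(c+A\xi)\\&=-(\nabla L+Hd)^T(d-\xi)\\&\le-\nabla L^Td-\kappa\chi^2+\|\nabla L\|\|\xi\|+M\chi\|\xi\|\\&\le-\nabla L^Td+C\theta^b.\end{aligned}$$

The last line uses $M\chi\|\xi\|-\kappa\chi^2\le M^2\|\xi\|^2/(4\kappa)$. By (7) and the failure of SC,
$$-\nabla L^Td\le\kappa_s(1+\|p\|)\theta+2R\theta.$$
Since $\beta/2-\zeta-\kappa_s=\zeta>0$, we obtain $\pi\lesssim\theta^b$.

In both cases $d$ is bounded, so all trial segments lie in a fixed ball. Taylor's formula gives (12). It also gives
$$AL_k(\alpha)-AL_k+\alpha\Delta\le C\alpha^2\chi^2+\alpha q^T\big(c(x+\alpha d)-c(x)\big).$$
As $\|q\|\le\min\{\|p\|,2R\}$ and $\|Ad\|\le r+\theta$, the right-hand side is at most $C\alpha^2(\chi^2+\|p\|r+\pi)$. Now (8) gives (13). ■

*Lemma III.4:* If SC holds in Step 5, backtracking is finite and $\alpha_k\Delta_k\gtrsim\min\{\Delta_k,\Phi_k\}$.

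*Proof:* Since the algorithm did not stop, Lemma III.3 gives $\Delta_k>0$. By (13), AC holds for $\alpha\le1/C$. Put $T:=\max\{\theta_k,\Phi_k\}$. From DPT and (12),
$$\theta_k(\alpha)\le T-\alpha(1-\beta)T+C\alpha^2\Delta_k.$$
Thus, after enlarging $C$, every $\alpha\le C^{-1}\min\{1,\Phi_k/\Delta_k\}$ satisfies AC and $\theta_k(\alpha)<T$.

If $T=\Phi_k$, FC follows from the definition of $\Phi_k$. Otherwise, the trial pair is smaller in both coordinates than $(\theta_k,AL_k)$, and FC follows from (9). Backtracking loses at most a factor of two. ■

### B. Feasibility

We say that a run *stalls* if one of its restoration phases never ends.

*Lemma III.5:* If a run stalls, every limit point of the last restoration phase is infeasible and satisfies $\nabla h=0$. A phase started with $\theta_k\le\bar\theta$ ends, and $\|x_{k+1}-x_k\|\lesssim\theta_k^b$.

*Proof:* The matrices in Step 6 are uniformly bounded and uniformly positive definite. The Armijo step sizes are therefore bounded away from zero, and

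$$h(z_j)-h(z_{j+1})\gtrsim\|\nabla h(z_j)\|^2\gtrsim\|\nabla h(z_j)\|\,\|z_{j+1}-z_j\|. \tag{14}$$

If the phase never ends, then $\nabla h(z_j)\to0$ while $\theta(z_j)\ge\min\{\Phi_k,(1-\gamma)\theta_k\}>0$. This proves the first claim.

At points of $K$ with $0<\theta\le\bar\theta$, (10) gives
$$(1-\zeta)\theta^2\le-c^TA\xi\lesssim\|\nabla h\|\theta^b.$$
Hence $\|\nabla h\|\gtrsim h^{1-b/2}$, which excludes stalling. Concavity of $t^{b/2}$ and (14) now give
$$\|z_{j+1}-z_j\|\lesssim h(z_j)^{b/2}-h(z_{j+1})^{b/2}.$$
Summing over $j$, as in [8], completes the proof. ■

To describe all iterations on one scale, define

$$\omega_k:=\begin{cases}\sqrt{\Delta_k},&k\notin\mathcal A,\\ \sqrt{\mu_k},&k\in\mathcal A,\ \theta_k\le\bar\theta,\\ \sqrt{\theta_k},&k\in\mathcal A,\ \theta_k>\bar\theta,\end{cases}\qquad \ell_k:=\begin{cases}\alpha_k\omega_k,&k\notin\mathcal A,\\ \omega_k,&k\in\mathcal A.\end{cases}$$

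We also use the computable residual $E_k:=\min\{E(x_k,y_k),E(x_k,y_k+p_k)\}$.

*Lemma III.6:* Every completed iteration satisfies

$$0<\omega_k\lesssim1,\qquad E_k\lesssim\omega_k,\qquad\|x_{k+1}-x_k\|\lesssim\ell_k. \tag{15}$$

If $k\notin\mathcal A$, then

$$AL_k-AL_{k+1}\ge\eta\omega_k\ell_k. \tag{16}$$

If $k\in\mathcal A$, then

$$\theta_k\le\omega_k^2\lesssim\theta_k^b,\qquad AL_{k+1}-AL_k\lesssim\omega_k^2 \tag{17}$$

and, for every $l>k$,

$$\theta_l\ge(1-\gamma)\theta_k\ \Longrightarrow\ AL_l<AL_k-\gamma\omega_k^{2\tau}. \tag{18}$$

Moreover, $\chi_k\lesssim\omega_k$ unless $k\in\mathcal A$ and $\theta_k>\bar\theta$.

*Proof:* Inequality (16) is AC. Implication (18) follows from (9) and $\mu_k\ge\omega_k^2$.

If $k\in\mathcal A$ and $\theta_k>\bar\theta$, then $\bar\theta<\omega_k^2<\theta^{\max}$. In this case, (15) and (17) follow from compactness of $K\times Y$.

In the other cases a step exists by Lemma III.2. Lemma III.3 gives $\chi_k^2+\pi_k\lesssim\omega_k^2$. Since $\nabla L(x_k,y_k+p_k)=-H_kd_k$, we get $E_k\lesssim\omega_k$. The upper bounds on $\omega_k$ follow from Lemmas III.3 and III.5, and $\mu_k\ge\theta_k$ by definition.

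A line-search step has length $\alpha\chi_k\lesssim\ell_k$. If it is accepted under SDC, then $-2\pi_k\le\Delta_k<\kappa_s\pi_k$, so (13) bounds the increase of $AL$ by $C\pi_k$. A restoration step has length at most $\mu_k=\omega_k^2\lesssim\omega_k$. It changes $AL$ by at most $C\mu_k$, by Lipschitz continuity. ■

*Lemma III.7:* In an infinite run, $AL_k$ converges and $\liminf\omega_k=0$. More precisely, $\omega_k\to0$ along $\mathcal A$ if $\mathcal A$ is infinite, and along all indices if $\mathcal A$ is finite.

*Proof:* Put $t_i:=(1-\gamma)^i\theta^{\max}$ and divide $\mathcal A$ into the *bands*
$$\mathcal B_i:=\{k\in\mathcal A:t_{i+1}<\theta_k\le t_i\}.$$
By (17) and (18), successive values of $AL_k$ in $\mathcal B_i$ fall by at least $\gamma t_{i+1}^\tau$. Since $AL_k$ is bounded, each band is finite. If $\mathcal A$ is infinite, (17) then gives $\omega_k\to0$ along $\mathcal A$.

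If $\mathcal A$ is finite, then $\Phi_k$ is eventually constant and $AL_k$ is eventually decreasing. AC and Lemma III.4 give $\Delta_k\to0$.

To prove that $AL_k$ converges, fix $k$ and put $U_l:=\max_{k\le j\le l}AL_j$. This maximum increases only at indices $l\in\mathcal A$. Let $k_i$ be the first index of $\mathcal B_i$ that is at least $k$, if there is one. For $l\in\mathcal B_i$ with $l\ge k$, (17) and (18) give
$$U_l\ge AL_{k_i},\qquad AL_{l+1}\le AL_{k_i}+Ct_i^b.$$
The disjoint intervals $(U_l,U_{l+1}]$ belonging to this band thus have total length at most $Ct_i^b$. Consequently,
$$\sup_{l\ge k}AL_l\le AL_k+C\sum_{i:\ \mathcal B_i\cap[k,\infty)\ne\emptyset}t_i^b.$$
The sum tends to zero as $k\to\infty$, because every band is finite. Hence $\limsup AL_k\le\liminf AL_k$. ■

*Theorem III.1:* In an infinite run, every limit point is sequentially stationary, $h_k\to0$, and $f(x_k)$ converges.

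*Proof:* Suppose that a limit point $\bar x$ is not sequentially stationary. Then there is $\epsilon>0$ such that $E(x,\lambda)\ge\epsilon$ for all $\lambda$ whenever $\|x-\bar x\|\le2\epsilon$. Iterates in this ball have $\omega_k\gtrsim\epsilon$. By Lemma III.7, only finitely many of them have indices in $\mathcal A$, and the sequence leaves the ball infinitely often.

Take a large $k$ with $\|x_k-\bar x\|\le\epsilon$, and let $l>k$ be the first index outside the ball. By (15) and (16),
$$AL_k-AL_l\gtrsim\epsilon\sum_{i=k}^{l-1}\|x_{i+1}-x_i\|\ge\epsilon^2.$$
This contradicts the convergence of $AL_k$.

All limit points are therefore sequentially stationary, and hence feasible. Compactness gives $h_k\to0$, and then $f(x_k)-AL_k\to0$. ■

### C. Optimality

We first replace the lower limit in [1] by a limit whenever multipliers exist.

*Lemma III.8:* If every limit point of an infinite run is a KKT point, then $\omega_k\to0$.

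*Proof:* By Lemma III.7, we may assume that $\mathcal A$ is infinite and consider only $k\notin\mathcal A$. Then $\Phi_k\to0$ and $\theta_k\to0$, so DPT gives $A_kd_k\to0$. Take any subsequence of these indices with $x_k\to x^*$, and let $\lambda^*$ be a multiplier at $x^*$. Since $d_k$ and $q_k$ are bounded,
$$\Delta_k=-\nabla L(x_k,\lambda^*)^Td_k+(\lambda^*-y_k-\delta^cc_k)^TA_kd_k-c_k^Tq_k\to0.$$
Compactness completes the proof. ■

The next inequality holds for multipliers of any size. Its proof adapts the curve-selection argument used for gradient inequalities (see [15]).

*Lemma III.9:* If $f$ and $c$ are tame, there exist a finite set $V\subset\mathbb R$ and $a\in(1,2]$ such that

$$\operatorname{dist}(f(x),V)\lesssim E(x,\lambda)^a\qquad\text{for all }x\in K,\ \lambda\in\mathbb R^m. \tag{19}$$

*Proof:* Let $B\supset K$ be a closed ball. On the compact interval $J:=f(B)$, consider the definable function
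$$e(s):=\inf\{E(x,\lambda):x\in B,\ f(x)=s,\ \lambda\in\mathbb R^m\}.$$
Fix $v\in J$ and a sign for which $v\pm t\in J$ for small $t>0$. By T2, there are definable curves $x(t)\in B$ and $\lambda(t)$ with
$$f(x(t))=v\pm t,\qquad E(t):=E(x(t),\lambda(t))\le e(v\pm t)+t.$$
Differentiating the first identity and applying T3, we find $\rho>0$ and $C_v$ such that, for small $t$,

$$\begin{aligned}t&=\big|\nabla L(x(t),\lambda(t))^Ttx'(t)-\lambda(t)^Tt(c\circ x)'(t)\big|\\&\le C_v\big(E(t)t^\rho+E(t)^2\big).\end{aligned}$$

Thus $E(t)$ is at least a positive multiple of $t^{\vartheta}$, where $\vartheta:=\max\{1-\rho,1/2\}<1$. The same is true of $e(v\pm t)\ge E(t)-t$ for small $t$.

Each $v\in J$ therefore has a neighborhood in $J$, of radius at most one, on which $e(s)$ is at least a positive multiple of $|s-v|^{\vartheta_v}$ for some $\vartheta_v\in[1/2,1)$. Choose a finite subcover, let $V$ be its set of centers, and put $1/a:=\max_{v\in V}\vartheta_v$. ■

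Filter entries cannot lie too close to each other [3], and they have been counted for other purposes in [23]. Here (19) confines them to short intervals around $V$. This limits both their number and the amount of descent they can undo.

*Lemma III.10:* Suppose that (19) holds with $a\in(1,2]$ and a finite set $V$, and that $\sigma:=a+1-2\tau>0$. Then $\sum_k\ell_k\lesssim1$.

*Proof:* Let $\bar\omega$ be the uniform bound on $\omega_k$ in (15), and put $\epsilon_j:=2^{-j}\bar\omega$ for $j\ge0$. Divide the indices with $\epsilon_j/2<\omega_k\le\epsilon_j$ into $\mathcal A_j$, those in $\mathcal A$, and $\mathcal L_j$, the others. Since $|AL_k-f(x_k)|\lesssim\theta_k\le E_k^2$, (15) and (19) give

$$\operatorname{dist}(AL_k,V)\lesssim\omega_k^a. \tag{20}$$

*Step 1: Iterations that augment the filter.* By (17), each $k\in\mathcal A_j$ satisfies
$$C^{-1}\epsilon_j^{2/b}\le\theta_k\le\epsilon_j^2.$$
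Hence $\mathcal A_j$ meets at most $C(j+1)$ bands. Within one band, (18) separates its $AL$ values by at least $\gamma(\epsilon_j/2)^{2\tau}$. For every interval $I$, it follows that

$$\#\{k\in\mathcal A_j:AL_k\in I\}\lesssim(j+1)\big(1+|I|\epsilon_j^{-2\tau}\big). \tag{21}$$

Combining (20), (21), and $a\le2\le2\tau$, we obtain

$$|\mathcal A_j|\lesssim(j+1)\epsilon_j^{a-2\tau},\qquad\sum_{k\in\mathcal A_j}\ell_k\lesssim(j+1)\epsilon_j^\sigma. \tag{22}$$

*Step 2: Increases of AL near $V$.* Fix $j$. By (20) and $\omega_k\ell_k\le\omega_k^2$, we can choose $w=C\epsilon_j^a$ such that each $k\in\mathcal L_j$ satisfies

$$[AL_k-\eta\omega_k\ell_k,\ AL_k]\subset I_v:=[v-w,v+w] \tag{23}$$

for some $v\in V$. Fix $v$, and let $T_k$ be the projection of $AL_k$ onto $I_v$. We bound the total increase of $T_k$ over the run.

Increases occur only at indices in $\mathcal A$. By (17), an increase at $k\in\mathcal A_i$ has size at most $C\min\{w,\epsilon_i^2\}$. It also requires
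$$AL_k\in[v-w-C\epsilon_i^2,\ v+w].$$
By (21) and $\tau\ge1$, at most $C(i+1)\max\{w,\epsilon_i^2\}\epsilon_i^{-2\tau}$ indices of $\mathcal A_i$ meet this requirement. Thus $\mathcal A_i$ contributes at most
$$C(i+1)\,w\,\epsilon_i^{2-2\tau}.$$
For $i\le j$, this is at most $C(i+1)\epsilon_j^{\sigma+1}$. For $i>j$, we instead use (22) and bound the contribution by
$$C|\mathcal A_i|\epsilon_i^2\lesssim(i+1)\epsilon_i^{\sigma+1}.$$
Summing over $i$, the total increase of $T_k$ is at most $C(j+1)^2\epsilon_j^{\sigma+1}$.

*Step 3: The remaining iterations.* The total decrease of $T_k$ exceeds its total increase by at most $2w$. Since $\sigma+1\le a$, we have $w\lesssim\epsilon_j^{\sigma+1}$. By (16), each $k\in\mathcal L_j$ satisfying (23) decreases $T_k$ by at least $\eta\epsilon_j\ell_k/2$. Summing over these indices and over $v\in V$ gives

$$\sum_{k\in\mathcal L_j}\ell_k\lesssim(j+1)^2\epsilon_j^\sigma. \tag{24}$$

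Since $\sigma>0$, the length bounds in (22) and (24) are summable over $j$. ■

We can now state the main result.

*Theorem III.2:* Let Assumption 1 hold. An admissible run stops at a KKT point, stalls with restoration limit points that are infeasible and stationary for $h$, or is infinite.

1) In an infinite run, $f(x_k)$ converges,
$$\lim_{k\to\infty}h_k=0,\qquad\liminf_{k\to\infty}\chi_k=0,$$
and every limit point is sequentially stationary.

2) In an infinite run, every limit point at which EB holds is a KKT point. If all limit points are KKT points, then
$$\lim_{k\to\infty}\chi_k=\lim_{k\to\infty}E_k=0.$$

3) Suppose that $f$ and $c$ are tame and $\tau=1$. More generally, suppose that (19) holds with $a\in(1,2]$ and $\tau<(1+a)/2$. Then one constant $C$ satisfies
$$\sum_k\|x_{k+1}-x_k\|\le C$$
for all admissible runs. In particular, every infinite admissible run converges to a single sequentially stationary point.

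4) Under the hypotheses of 3), let $\epsilon\in(0,1]$. If the first $\bar k$ iterations are completed and all have $E_k>\epsilon$, then $\bar k\lesssim\epsilon^{-2/b}$. Here $b$ is the exponent in Lemma III.1, and $b=1$ if EB holds on $\Omega\cap K$.

*Proof:* Lemmas III.2, III.4, and III.5 give the three alternatives. Part 1) follows from Theorem III.1 and Lemma III.7, because $\chi_k\lesssim\omega_k$ once $\theta_k\le\bar\theta$. Part 2) follows from Lemmas II.1, III.6, and III.8. Part 3) follows from (15) and Lemmas III.9 and III.10.

For part 4), we have $\omega_k\gtrsim\epsilon$ for $k<\bar k$. By Lemma III.10, at most $C/\epsilon$ of these indices lie in $\mathcal A$. By (17), $\Phi_k\gtrsim\epsilon^{2/b}$ for $k<\bar k$. Lemma III.4 then shows that each remaining iteration lowers $AL$ by at least $\epsilon^{2/b}/C$. Finally, $AL_k$ is bounded and its total increase is at most $C\sum_{k\in\mathcal A}\omega_k^2\lesssim1$. The bound follows. ■

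*Remark:* Part 3) for tame data requires no constraint qualification, multiplier, or isolated solution. Part 4) counts a restoration phase as one iteration. Its order under EB is already known for other methods under a full-rank assumption (see, e.g., [10]).

## IV. Case Studies

We now show by explicit examples that neither MPT nor the restriction on $\tau$ can be removed.

### A. Insufficient Dual Regularization

Write $x=(u,v)$, put $\varphi(u):=u+u^2$, and consider
$$f=\tfrac12(v-1)^2,\qquad c=\varphi(u)\,(1,v)^T.$$
EB holds at every feasible point, and all KKT points have $v=1$.

On the half-line $\{u>0,v=0\}$, the Jacobian $\operatorname{diag}(\varphi',\varphi)$ is nonsingular. The choices $H_k=\kappa I$ and $1/\delta_k^c=0$ pass NST, CT, and DPT, and give
$$d_k=(-\varphi(u_k)/\varphi'(u_k),\,0).$$
Since $0<\varphi/\varphi'<u$, these steps decrease $u$ and stay on the half-line. So do the restoration steps. A run without MPT therefore never approaches a KKT point.

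Along this half-line, both $h$ and $\|d\|$ tend to zero as $u\downarrow0$. The two limits established in [1] thus do not certify stationarity once the bound on the dual steps is lost.

### B. Sharpness of the Envelope Exponent

*Theorem IV.1:* Let $N\ge2$ be even, let $a=N/(N-1)$, and let $\tau\ge(1+a)/2$. Fix any values of the other constants in Step 1. There is a polynomial problem with four variables and one constraint such that:

1) the constraint gradient never vanishes, and (19) holds with exponent $a$ on every compact set;
2) the algorithm has a bounded run, with $\kappa I\preceq H_k\preceq MI$ for some $M$, unit step sizes, and no restoration, whose limit points fill a segment.

*Proof:* Write $x=(s,u,v,w)$ and take
$$f=\rho_f(s^N+u^2),\qquad c=\rho_c(v-u^2)$$
with positive constants chosen below. We have
$$\nabla L=\big(N\rho_fs^{N-1},\ 2(\rho_f-\rho_c\lambda)u,\ \rho_c\lambda,\ 0\big).$$
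On compact sets this gives $|s|^{N-1}+|u|\lesssim E$. Hence (19) holds with $V=\{0\}$.

For $\Lambda>0$ and a large integer $k_0$, put $t_k:=\Lambda/(k+k_0)$ and
$$s_k=t_k^{1/(N-1)},\qquad u_k=(-1)^kt_k,\qquad v_k=u_k^2-(t_{k-1}+t_k)^2.$$
Let $w_0=0$ and $w_{k+1}=w_k\pm t_k$. Use the plus sign until $w_k\ge1$, then the minus sign until $w_k\le0$, and repeat. Since $t_k\to0$ and $\sum t_k=\infty$, the limit points form $\{0\}^3\times[0,1]$.

We show that this sequence, with $y_k=0$, is a run. Put $d_k:=x_{k+1}-x_k$. By construction, $c_{k+1}=-\rho_c(u_{k+1}-u_k)^2$. This equals the remainder in the linearization of $c$ at $x_k$, so $c_k+A_kd_k=0$.

Below, $o(1)$ refers to $k_0\to\infty$, uniformly in $k$, with the other constants fixed. Since $0\le s_k-s_{k+1}\le s_kt_k/\Lambda=o(t_k)$, we have
$$\|d_k\|^2=(5+o(1))t_k^2,\qquad-g_k^Td_k=\rho_f(4+o(1))t_k^2,$$
and $\|g_k\|^2=\rho_f^2(N^2+4)t_k^2$. Define
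$$H_k:=\rho_f\Big(I-\frac{d_kd_k^T}{\|d_k\|^2}\Big)-\frac{g_kg_k^T}{g_k^Td_k}.$$
Then $H_kd_k=-g_k$. The matrix $H_k/\rho_f$ is positive semidefinite, with determinant $4/5+o(1)$ and trace $4+N^2/4+o(1)$. For large $k_0$, its eigenvalues thus lie in an interval $[m_N,M_N]\subset(0,\infty)$ depending only on $N$.

Choose $\rho_f:=\kappa/m_N$ and $\rho_c:=2\rho_f/\kappa_s$. The pair $(d_k,0)$ solves (4) for every $\delta_k^c$, so the doubling procedure returns it at the first trial. Moreover, $q_k=0$ and
$$\pi_k=\theta_k=\rho_c(4+o(1))t_k^2,\qquad\Delta_k=\rho_f(4+o(1))t_k^2.$$
Hence SC fails. Since $t_k$ and $\theta_k$ decrease,
$$AL_k-AL_{k+1}\ge\rho_f(t_k^a-t_{k+1}^a)=\big(a\rho_f/\Lambda+o(1)\big)t_k^{a+1}.$$
On the other hand, $2\tau\ge a+1$ gives $\gamma\pi_k^\tau\le\gamma(5\rho_c)^\tau t_k^{a+1}$ for large $k_0$.

Choose $\Lambda$ with $\rho_f/\Lambda>\gamma(5\rho_c)^\tau$, and then take $k_0$ large. For all $k$, we obtain $\theta_k<\theta^{\max}$ and $AL_{k+1}<AL_k-\gamma\pi_k^\tau$. The unit step satisfies SDC and lies below every earlier envelope, so it is accepted. ■

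Since $(1+a)/2\downarrow1$ as $N\to\infty$, Theorems III.2 and IV.1 give the following.

*Corollary IV.1:* Let $\tau\ge1$. All infinite admissible runs converge, for every problem with tame $f$ and $c$ and every $K$ and $M$, if and only if $\tau=1$.

*Remark:* The construction also applies to the method of Wächter and Biegler [4]. At a unit step, its switching condition is $(-g_k^Td_k)^{s_f}>\delta\theta_k^{s_\theta}$, and its envelope is $\gamma_f\theta_k$. Suppose $s_f>2s_\theta$, as holds for the values used in [24].

Drop the variable $s$ and take $f=u^2$, $c=v-u^4$, and $\Lambda=\rho_f=1$. Keep $u_k$, $w_k$, and the formula for $H_k$, and set
$$v_k=u_{k-1}^4+4u_{k-1}^3(u_k-u_{k-1}).$$
Again $c_k+A_kd_k=0$ and $H_kd_k=-g_k$, and the $H_k$ are bounded and uniformly positive definite. Now
$$\theta_k=(8+o(1))t_k^4,\qquad-g_k^Td_k=(4+o(1))t_k^2,$$
so the switching condition fails for large $k_0$. Since $f(x_k)-f(x_{k+1})=(2+o(1))t_k^3>\gamma_f\theta_k$, every unit step is accepted, and the iterates do not converge. Both constructions use Hessian approximations, as [1] and [4] allow. They make no claim about exact Hessians.

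## V. Conclusion and Future Work

We strengthened the convergence theorem of [1] for a modified AL filter method that needs only positive definite linear systems. For smooth subanalytic data and a linear envelope, bounded runs with bounded Hessian approximations converge to a sequentially stationary point unless restoration stalls. Their lengths are bounded uniformly, and no constraint qualification is needed. Every larger envelope exponent loses this guarantee, even on polynomial problems with full-rank Jacobians.

The results concern primal iterates and equality constraints, and we have not tested the method numerically. It remains to study convergence across barrier subproblems, convergence of the multipliers, and local rates.
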